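# When Does QC-Forest Learn Interactions? A Sharp Consistency Threshold for Feature-Weighted $k$-Means Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

QC-Forest grows its trees by $k$-means in a metric that weights each feature by its squared correlation ratio $\eta^2$ with the label. A feature that acts only through an interaction has population weight zero, but its empirical weight is of order $1/N$. We ask whether this sampling error lets the forest learn the interaction. For bounded densities in fixed dimension $d$, it does if and only if at most one feature has a nonzero population weight. With two such features the forest is inconsistent for every stopping rule and every number of trees. With three or more, its predictions asymptotically ignore all other features. For absolute Pearson weights, the largest admissible number is three. We also determine the exact uniform rate under a leaf-size stopping rule. For $\eta^2$ weights, one marginally informative feature slows it from $(\log N/N)^{1/(d+2)}$ to $(\log N/\sqrt N)^{1/(d+2)}$, and consistency then requires $\Omega(\sqrt N)$ leaves.

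## I. Introduction

A model that is retrained on a data stream benefits from statistics that are cheap to update. QC-Forest, proposed by Yalovetzky, Kumar, Li and Pistoia [1] on the basis of Des-q [2], uses this principle. Labels affect its splits only through one marginal statistic per feature. These statistics define a weighted distance, and each node is divided by $k$-means in that distance. The runtime is analyzed in [1], while predictive accuracy is assessed by experiment.

Marginal statistics are known to miss variables that matter only jointly [3]. One might therefore expect that QC-Forest cannot learn an XOR. However, it never discards a feature, and $k$-means is invariant under a common rescaling. Once a cell is small enough in the heavily weighted directions, features whose weights are pure noise begin to determine its splits. The question is whether the cell still contains enough data at that point.

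Earlier theory does not settle this. Nobel [4] gives consistency conditions for data-dependent partitions. Verma, Kpotufe and Dasgupta [5] bound the average diameter decrease of modified 2-means trees in a fixed metric. Closest to our upper bounds, Bettinger, Portier and Saumard [6] obtain optimal uniform rates from shape-regular leaves, and enforce regularity in their CART-like trees by constraining the splits. We borrow their leaf-by-leaf use of Vapnik–Chervonenkis (VC) bounds. In our setting the metric depends on the labels and degenerates as $N$ grows. To our knowledge, no consistency criterion or rate was known for these forests.

### A. Novel Contributions

We treat weights $w_j=\eta_j^p$ for any fixed $p>0$. The multi-class weights of [1] have $p=2$. For two classes, the absolute Pearson weights of [2] have $p=1$. Let $s$ be the number of features with nonzero population weight, and suppose that some other feature affects the label.

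1. We show that consistency is attainable exactly when $ps<4$. The negative result includes the critical case $ps=4$ and allows label-dependent pruning.
2. For $ps<4$, we prove matching bounds on the uniform error under a leaf-size stopping rule. The effective sample size is $N^{1-ps/4}$.
3. We show that trees with $o(N^{ps/4})$ leaves ignore the other features. When $s\ge1$, this includes every forest whose retraining time is polylogarithmic in $N$.

Section II specifies the model and Section III states the results. Section IV supplies their ingredients, and Section V concludes. Two proofs are deferred to the appendices.

## II. QC-Forest: Construction of the Model

Let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$. The vector $X$ has a density between $1/\Lambda$ and $\Lambda$ on $\mathcal X=[0,1]^d$. The label $Y$ takes finitely many values, at least two. The class probabilities $f_l(x)=\Pr(Y=l\mid X=x)$ are strictly positive and continuously differentiable on $\mathcal X$. The distribution and the branching number $k\ge2$ are fixed.

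Feature $j$ is **hidden** if $\mathbb E[X_j\mid Y]$ is constant, and **visible** otherwise. Write $x=(v,z)$, with visible part $v\in[0,1]^s$ and hidden part $z\in Z=[0,1]^{d-s}$.

We analyze the classical procedure that the quantum subroutines approximate. Each of the $T$ trees is built as follows.

- **Step 1 [resampling].** The data arrive in batches of arbitrary deterministic sizes. Each batch is resampled with replacement to its own size. One batch corresponds to the initial construction, and several to retraining. Let $b_i$ be the multiplicity of example $i$ among the $N$ draws.

- **Step 2 [weights].** Using the class sizes $N_l$, class means $\mu_{jl}$ and means $\mu_j$ of the draws, set
$$\eta_j^2=\frac{\sum_lN_l(\mu_{jl}-\mu_j)^2}{\sum_i b_i(X_{ij}-\mu_j)^2},\qquad w_j=\eta_j^p,\qquad \|x\|^2=\sum_jw_jx_j^2 .$$
Any convention may be used on the vanishing-probability event that a weight is zero or undefined.

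- **Step 3 [clustering].** A node is split either by exact $k$-means in this norm, or by a fixed number $K\ge1$ of Lloyd iterations. The Lloyd seeds are draws in the node whose minimum pairwise distance is at least a fixed fraction $\sigma>0$ of the largest achievable. Farthest-first seeding gives $\sigma=1/2$ [7]. Points go to their nearest centroid, ties follow a fixed order, and centroids receiving no draws are dropped.

- **Step 4 [growth].** A stopping rule selects a finite tree and may inspect all the data. The **size rule** with parameter $m$ splits exactly the nodes holding more than $m$ draws.

- **Step 5 [labels].** Each leaf predicts the class frequencies of its draws. The forest $\hat f$ averages the trees.

Standardizing the features multiplies the weights by factors that converge to positive constants, which affects none of the proofs.

## III. Consistency and Rates of the Model

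Use the maximum norm $|\cdot|$ on vectors of class probabilities. Measure the dependence of a function $g$ on the hidden features by
$$\operatorname{osc}g(v)=\int_Z\int_Z|g(v,z)-g(v,z')|\,dz\,dz'.$$

**Theorem 1 (Consistency threshold).** *Suppose that $f$ depends on $z$. For any sequence $T=T_N$, the following hold.*

*(a) If $ps<4$, the size rule with $m/\log N\to\infty$ and $m=o(N^{1-ps/4})$ gives $\mathbb E\sup_x|\hat f-f|\to0$.*

*(b) If $ps\ge4$, every stopping rule gives $\liminf_N\mathbb E\int|\hat f-f|>0$.*

*(c) If $ps>4$, or if every tree has at most $L_N=o(N^{ps/4})$ leaves, then $\mathbb E\int\operatorname{osc}\hat f(v)\,dv\to0$.*

In case (c), the asymptotic $L^1$ error is at least that of the best function of $v$ alone.

**Theorem 2 (Rates).** *Fix $T$ and use the size rule.*

*(a) Suppose that $ps<4$ and $f$ depends on $z$. Put*
$$r_N=\left(\frac{\log N}{N^{1-ps/4}}\right)^{1/(d+2)}.$$
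*The choice $m\asymp r_N^{-2}\log N$ gives $\sup_x|\hat f-f|=O_P(r_N)$. Conversely, for every deterministic $m$ with $m/\log N\to\infty$ and every $\epsilon>0$, there is $c>0$ such that $\sup_x|\hat f-f|\ge cr_N$ with probability at least $1-\epsilon$ for large $N$.*

*(b) Suppose that $f$ depends only on $v$, with $s\ge1$ and $p(s+2)\ge4$. A suitable $m$ gives $\sup_x|\hat f-f|=O_P((\log N/N)^{1/(s+2)})$.*

The rate in (b) is the minimax uniform rate for Lipschitz functions of $s$ variables [8]. Thus the weights help when the hidden features are irrelevant.

For $p=2$, Theorems 1 and 2(a) give the following picture.

| Visible features | Behavior when a hidden feature matters |
|---|---|
| $s=0$ | rate $(\log N/N)^{1/(d+2)}$ |
| $s=1$ | rate $(\log N/\sqrt N)^{1/(d+2)}$ |
| $s=2$ | inconsistent |
| $s\ge3$ | hidden features asymptotically ignored |

Every row is realized by two classes, uniform $X$ on $[0,1]^{s+2}$, and
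$$f_1(v,z)=\tfrac12+\tfrac1{4(s+1)}\sum_{j\le s}\left(v_j-\tfrac12\right)+\left(z_1-\tfrac12\right)\left(z_2-\tfrac12\right).$$

The algorithm of [1] stops at a common depth $D$. The next result covers that rule in both consistent rows of the table.

**Theorem 3 (Fixed depth).** *Let $s\le1$, $s<d$ and $ps<4$. Assume a continuous density and exact splits. For every sufficiently small $\epsilon>0$, the depth $D=\lceil(ps/4+\epsilon)\log_kN\rceil$ gives $\mathbb E\sup_x|\hat f-f|\to0$.*

The proofs have four components.

1. *Weights* (Section IV A). In the weighted metric, the cube has thickness about $\delta=N^{-p/4}$ in the hidden directions.
2. *Tree growth* (Section IV B). Well-populated cells have volume comparable to balls of the same diameter, uniformly in the weights. A cell therefore holds about $N\delta^s$ points when it reaches diameter $\delta$.
3. *Leaf labels* (Section IV C). If $ps<4$, enough points remain to resolve the hidden directions. This proves Theorem 1(a) and the upper bounds of Theorem 2.
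4. *Loss of hidden features* (Section IV D). A local argument proves Theorem 1(b) and (c).

Appendix A proves the converse in Theorem 2(a), and Appendix B proves Theorem 3.

## IV. Technical Contributions

Constants $c,C>0$ may change between occurrences and do not depend on $N$. Boxes are axis-parallel and may be open or closed. We write $n(A)$ for the number of draws in $A$ and $n_0(A)$ for the number of original examples there.

The resampling indices are independent of each other and of the data. They satisfy $\mathbb Eb_i=1$, $\mathbb Eb_i^2\le2$ and $\Pr(b_i\ge t)\le1/t!$ for integers $t$. In particular, $\max_ib_i\le\log N$ with probability tending to one.

### A. Feature Weight Asymptotics

**Lemma 1.** *Visible weights converge in probability to positive constants. For hidden $j$, both $w_j/\delta^2$ and $\delta^2/w_j$ are bounded in probability, where $\delta=N^{-p/4}$. These statements hold uniformly over alterations of a bounded number of labels, with asymptotic probability bounds independent of that number.*

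*Proof.* The first claim follows from the law of large numbers. The numerator of $\eta_j^2$ is $\sum_lS_l^2/N_l$, where
$$S_l=\sum_ib_i\big(\mathbf 1[Y_i=l]-\Pr(Y=l)\big)(X_{ij}-\mathbb EX_j)+O_P(1).$$
For hidden $j$, the factors multiplying $b_i$ are independent, identically distributed, bounded, centered and nondegenerate. Also $N\le\sum_ib_i^2=O_P(N)$. Conditioning on the multiplicities and applying Lindeberg's theorem shows that $|S_l|/\sqrt N$ and its reciprocal are bounded in probability.

Each $N_l$ and the denominator of $\eta_j^2$ are asymptotic to positive multiples of $N$. Hence $\eta_j^2$ has order $1/N$. Altering boundedly many labels changes $S_l$ and $N_l$ by $O_P(\log N)$, which is negligible. ∎

### B. Supervised $k$-Means and Tree Growth

In this subsection the weights are arbitrary positive numbers, and no constant depends on them. Distances are weighted, and $B(x,r)=\{y\in\mathcal X:\|y-x\|\le r\}$. Define
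$$\varphi(r)=\prod_j\min\{1,r/\sqrt{w_j}\}.$$
For $x\in\mathcal X$, the ball $B(x,r)$ contains a box of volume $d^{-d/2}\varphi(r)$. A subset of $\mathcal X$ of diameter $r$ has a bounding box of volume at most $\varphi(r)$. Moreover, $\varphi(ar)\ge a^d\varphi(r)$ for $a\le1$.

The cell $A$ of a node is the intersection of $\mathcal X$ with closed halfspaces, its **cuts**. Each cut separates a centroid on the path to the node from a sibling centroid. Let $\Delta(A)$ be the diameter of the cell and $\Delta^+(A)$ that of its parent, with $\Delta^+=\Delta$ at the root.

A split of $A$ is **$\theta$-separated** if it has $k$ centroids at pairwise distance at least $\theta\Delta(A)$. A box is **$M$-even** if each of its $M^d$ congruent grid sub-boxes $Q'$ satisfies
$$\frac{N\operatorname{vol}Q'}{4\Lambda}\le n(Q')\le4\Lambda N\operatorname{vol}Q'.$$

**Lemma 2.** *There is $\theta\in(0,1)$, depending only on $d,k,K,\sigma,\Lambda$, with the following property. For every $\beta>0$ there is $M$ such that, if a cell $A$ lies in an $M$-even box $Q$ and $\operatorname{vol}A\ge\beta\operatorname{vol}Q>0$, then its split is $\theta$-separated.*

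The independence of $\theta$ from $\beta$ is what allows induction down the tree.

*Proof.* Write $\Delta=\Delta(A)$. The boundary of a convex subset of $Q$ meets at most $CM^{d-1}$ sub-boxes. Apply this to $A$ and to the homothetic copy $y+a(A-y)$, which has volume $a^d\operatorname{vol}A$. For any prescribed $a_0>0$, a sufficiently large $M$ gives:

> (∗) For $y\in A$ and $a\in[a_0,1]$, the ball $B(y,a\Delta)$ holds at least a fraction $\kappa a^d$ of the node's draws, where $\kappa=1/(64\Lambda^2)$.

We take $a_0$ below the finitely many values of $a$ used next. Mark $k+1$ equally spaced points on a diameter of $A$.

For exact $k$-means we use the standard exchange argument from quantization theory (see [9]). By (∗) the node has more than $k$ distinct points, so all $k$ clusters are nonempty. Some marked point $y$ is at distance at least $\Delta/(2k)$ from every centroid.

Suppose two centroids are $\tau\Delta$ apart. Assigning the cluster of the first to the second raises the average cost by at most $\tau^2\Delta^2$. Moving the freed centroid to $y$ then saves at least $\Delta^2/(8k^2)$ on each draw in $B(y,\Delta/(8k))$. Optimality forces $\tau^2\ge\kappa(8k)^{-d}/(8k^2)$.

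For Lloyd's method, (∗) provides a draw within $\Delta/(4k)$ of each marked point. The seeds are therefore $\sigma/(2k)$-separated. Suppose the current centroids are $\tau$-separated. The cluster of a centroid $c$ contains the node's draws in $B(c,\tau\Delta/4)$, and these are at least $\tau\Delta/4$ from each bisector involving $c$. The rest of the cluster lies on the same side of that bisector. Thus the new means are $\kappa(\tau/4)^{d+1}$-separated. Repeat this $K$ times. ∎

Call a node **sound** if all its proper ancestors have $\theta$-separated splits.

**Lemma 3.** *Let $A$ be sound, $x\in A$ and $0<r\le\Delta^+(A)$. Then $A\supseteq B(y,\gamma r)$ for some $y\in B(x,r)$, where $\gamma=(\theta/8)^{d+1}$.*

*Proof.* For each cut, let $\ell_i$ be the signed distance to its hyperplane, nonnegative on $A$. We need a point of $B(x,r)$ at which all $\ell_i\ge\gamma r$. By Helly's theorem it suffices to treat $q\le d+1$ cuts. Number them from the root downward.

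Let cut $i$ be made in a cell of diameter $\Delta_i\ge r$, and let $c_i$ be the centroid of the child on the path to $A$. This centroid lies in the child's cell, and $\ell_i(c_i)\ge\theta\Delta_i/2$. The point $y_i=x+(r/\Delta_i)(c_i-x)$ lies in $B(x,r)$ and satisfies
$$\ell_j(y_i)\ge0\quad(j<i),\qquad \ell_i(y_i)\ge\theta r/2,\qquad \ell_j(y_i)\ge-r\quad(j>i).$$
Put $a=\theta/8$, and let $y=\sum_i\lambda_iy_i$ be the convex combination with $\lambda_i$ proportional to $a^{q-i}$. Then $\lambda_j\ge a^d/2$ and $\sum_{i<j}\lambda_i\le2a\lambda_j$. Consequently,
$$\ell_j(y)\ge r\lambda_j(4a-2a)\ge a^{d+1}r.\qquad∎$$

Call a cut **active** if its hyperplane meets the cell. By convexity, the points routed to a node are described by its active cuts alone, each taken open or closed according to the tie rule.

**Corollary 4.** *Sound nodes have the following properties.*

*(i) The cell $A$ contains a box of volume $c\varphi(\Delta^+(A))$. Hence $\operatorname{vol}A\asymp\varphi(\Delta(A))\asymp\varphi(\Delta^+(A))$.*

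*(ii) Consider sound nodes with $\Delta^+\ge r$, none an ancestor of another. A set of diameter at most $Hr$ meets at most $C(H+2)^d$ of their cells.*

*(iii) A sound node has at most a constant number $F$ of active cuts.*

*Proof.* Part (i) is Lemma 3 with $r=\Delta^+(A)$. In (ii), Lemma 3 gives balls of radius $\gamma r$ with disjoint interiors inside one ball of radius $(H+2)r$. Comparing volumes proves the bound.

For (iii), a point of $A$ on the hyperplane of a cut also lies in the cell of the corresponding sibling. These siblings are distinct, sound and non-nested, and they have $\Delta^+\ge\Delta(A)$. Apply (ii) to the set $A$. ∎

### C. Leaf Label Estimation

Let $\omega=C_0\log N/N$ with $C_0$ large. With probability tending to one, all boxes $Q\subseteq\mathcal X$ satisfy
$$n(Q),\,n_0(Q)\le4\Lambda N\max\{\operatorname{vol}Q,\omega\},\qquad n(Q)\ge\frac{N\operatorname{vol}Q}{4\Lambda}\ \text{ if }\operatorname{vol}Q\ge\omega.\tag{1}$$
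To see this, apply Chernoff's inequality first to the data and then to the draws, for boxes with corners in $N^{-1}\mathbb Z^d$. Any other box lies between two of these whose volumes differ by $O(1/N)$.

On this event, every sound node with $\varphi(\Delta)\ge C_1\omega$ has a $\theta$-separated split, for a large constant $C_1$. Indeed, Corollary 4(i) lets us apply Lemma 2 to its bounding box.

Let $\mathcal P$ be the class of intersections of at most $F$ open or closed halfspaces. It has bounded VC dimension, so it selects $N^{O(1)}$ subsets of the data. Fix a class $l$ and put $e_i=\mathbf 1[Y_i=l]-f_l(X_i)$. Apply Hoeffding's inequality to the labels and then Bernstein's inequality to the draws. With probability tending to one,
$$\Big|\sum_{X_i\in P}b_ie_i\Big|\le C\big(\sqrt{n_0(P)\log N}+\log N\big)\qquad\text{for all }P\in\mathcal P.$$
This bound is uniform, so it applies although the leaves depend on the labels. Together with (1) and Corollary 4, it shows that a sound leaf $A$ with $\operatorname{vol}A/\omega\to\infty$ has error at most
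$$\sup_{x,x'\in A}|f(x)-f(x')|+C\sqrt{\frac{\log N}{N\operatorname{vol}A}}.\tag{2}$$

*Proof of Theorem 1(a) and the upper bounds in Theorem 2.* Let $m/\log N\to\infty$ and $m<N$. By (1), a node with more than $m$ draws has $\varphi(\Delta)\ge m/(4\Lambda N)$. By induction, all nodes are sound. A leaf contains a box of volume $c\varphi(\Delta^+)\ge cm/N$, but it holds at most $m$ draws. Thus every leaf satisfies
$$\operatorname{vol}A\asymp\varphi(\Delta^+(A))\asymp m/N,\qquad\text{and holds }\asymp m\text{ draws}.\tag{3}$$

By Lemma 1, outside an event of arbitrarily small probability, visible weights are of order one and hidden weights are of order $\delta^2$. Then
$$\varphi(r)\asymp\delta^s(r/\delta)^d\quad(r\le\delta),\qquad\varphi(r)\asymp r^s\quad(\delta\le r\le C).\tag{4}$$
If $h=(m/(N\delta^s))^{1/d}\to0$, the leaves have weighted diameter $O(h\delta)$ and therefore Euclidean diameter $O(h)$. By (2), the uniform error of a tree is
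$$O_P\big(h+\sqrt{\log N/m}\big).$$
Errors are bounded by one, so averaging over trees proves Theorem 1(a). Balancing the two terms gives $r_N$.

For Theorem 2(b), put $h'=(\log N/N)^{1/(s+2)}\ge\delta$ and $m\asymp N(h')^s$. By (3) and (4), the leaves have visible diameter $O(h')$. Both terms of (2) are then $O(h')$. ∎

### D. Loss of the Hidden Features

We now prove Theorem 1(b) and (c), where $1\le s<d$. The event (1) is insufficient here, because the critical cells contain only boundedly many examples.

**A local event.** Fix a large constant $R$. Choose $\rho\sim R\max\{\delta,N^{-1/s}\}$ with $1/\rho$ an integer, and tile $[0,1]^s$ by cubes $I$ of side $\rho$. In this subsection $c,C,M$ do not depend on $R$ or $I$. The symbol $\epsilon_R$ denotes bounds that tend to zero as $R\to\infty$, hold for all sufficiently large $N$ given $R$, and are uniform in $I$.

Let $\zeta=(\sum_{j\text{ hidden}}w_j)^{1/2}$, the diameter of a fiber $\{v\}\times Z$. Obtain $Q_i$ by enlarging $I$ by $2^i\rho$ on every side, intersecting with $[0,1]^s$, and taking the product with $Z$. Use $i=0,1,\dots$ until $2^i\rho\ge1$.

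For a given tree, let $G_I$ be the event that:

- the visible weights are within a factor two of their limits;
- $\zeta\le\sqrt R\,\delta$;
- every $Q_i$ is $M$-even.

The number of draws in a fixed box has variance at most twice its mean. By Chebyshev's inequality, the last condition fails with probability at most $\sum_iC/(N\operatorname{vol}Q_i)\le CR^{-s}$. Lemma 1 then gives $\Pr(G_I)\ge1-\epsilon_R$.

**Large cells rarely divide a fiber.** On $G_I$ we have $\zeta\le2\rho/\sqrt R$. A cell that meets $I\times Z$ and has diameter $\Delta\ge\rho$ lies in some $Q_i$ of volume at most $C\Delta^s$. If it is sound, its volume is at least $c\Delta^s$. For a suitable constant $M$, Lemma 2 and induction show that all these nodes and their children are sound.

On each path from the root, stop at the first node that is a leaf or has diameter below $\rho$. Call these nodes the **frontier**, and call those of diameter below $\rho$ **small**. By Corollary 4, the frontier nodes meeting $I\times Z$ have at most $C$ active cuts in total.

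Consider any two centroids whose visible parts are at distance at least $\zeta$. In the linear equation of their bisector, the hidden contribution varies by at most $\zeta^2$. The values of $v$ whose fiber meets the bisector therefore lie in a slab of width $C\zeta$. Hence
$$\operatorname{vol}\{v\in I:\ \{v\}\times Z\text{ meets the bisector}\}\le C\zeta\rho^{s-1}.\tag{5}$$
The active cuts above have centroid distance at least $\theta\rho\ge2\zeta$, so (5) applies to them. We conclude:

> (†) On $G_I$, all but a fraction $\epsilon_R$ of the fibers over $I$ are each routed to a single frontier node.

If that node is not small, it is a leaf, and the tree is constant on the fiber. Only small nodes remain to be treated. Those meeting $I\times Z$ lie in $Q^*=Q_{i_0}$ for a constant $i_0$. Since $\operatorname{osc}$ is convex, bounds on its expectation pass from the trees to any forest.

*Proof of Theorem 1(c) when $ps\le4$.* Here $\rho\sim R\delta$. There are at most $L_N$ small frontier nodes. When the visible weights are as in $G_I$, each has visible projection of volume at most $C\rho^s$. Thus
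$$\mathbb E\int\operatorname{osc}\hat f\le\epsilon_R+CL_NR^s\delta^s.$$
Let $N\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 1(c) when $ps>4$.* Here $\rho\sim RN^{-1/s}$. Put $\lambda=(\delta N^{1/s})^{1/2}\to0$. On $G_I$, we have $\zeta\le\lambda^2\rho$, and $Q^*$ holds at most $n_*=\lceil CR^s\rceil$ draws.

Every cut made at or below one of the small nodes in question bisects the means of two nonempty groups of these draws. The groups share no original example, and there are at most $3^{n_*}$ such pairs.

Condition on the resampling indices and on which examples lie in $Q^*$, with at most $n_*$ draws there. The first visible coordinates of these examples are independent, with densities at most $C/\rho$. A difference of two group means contains one of them with a coefficient of magnitude at least $1/n_*$. It therefore has absolute value below $\lambda\rho$ with probability at most $Cn_*\lambda$.

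Outside an event of probability $o(1)$, all the pairs thus have visible distance at least $c\lambda\rho\ge\zeta$. By (5), their bisectors meet at most a fraction $C3^{n_*}\lambda^2=o(1)$ of the fibers over $I$. Combining this with (†) and summing over $I$ gives $\mathbb E\int\operatorname{osc}\hat f\le\epsilon_R+o(1)$. Let $N\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 1(b).* Again $\rho\sim RN^{-1/s}$. With probability at least $1-\epsilon_R$, the box $Q^*$ holds at most $n_*=\lceil CR^s\rceil$ original examples.

Let $\Pr'$ be the law obtained by overwriting with class 1 the labels of the first $n_*$ examples in $Q^*$, or of all of them if there are fewer. Put $a=\min_xf_1(x)>0$. Given the covariates, those labels already all equal 1 with probability at least $a^{n_*}$, independently of the other labels. Therefore $\Pr\ge a^{n_*}\Pr'$ as measures.

Evenness does not involve the labels, so the last assertion of Lemma 1 gives $\Pr'(G_I)\ge1-\epsilon_R$. When all labels in $Q^*$ equal 1, the tree is constant on each small node inside $Q^*$, however that node is subdivided. By (†),
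$$\mathbb E'\int_I\operatorname{osc}\hat f\le\epsilon_R\rho^s.$$

Since $f$ depends on $z$, continuity gives a cube $V$ on which $\operatorname{osc}f\ge g>0$. Fix $R$ with $\epsilon_R\le g/2$. The triangle inequality gives
$$\operatorname{osc}f(v)\le\operatorname{osc}\hat f(v)+2\int_Z|\hat f-f|(v,z)\,dz.$$
For every $I\subseteq V$, it follows that
$$\mathbb E\int_{I\times Z}|\hat f-f|\ \ge\ a^{n_*}\,\mathbb E'\int_{I\times Z}|\hat f-f|\ \ge\ a^{n_*}g\rho^s/4.$$
Summing over $I$ yields $\liminf_N\mathbb E\int|\hat f-f|\ge a^{n_*}g\operatorname{vol}(V)/4>0$. ∎

## V. Conclusions

QC-Forest learns a pure interaction only through the estimation error in its feature weights. For weights $\eta^p$, this succeeds exactly when $ps<4$. As soon as one feature is visible, it also requires polynomially many leaves, so merely writing down the tree takes more than polylogarithmic time.

The analysis suggests a repair that needs no additional stored statistics. With weights $\eta_j^2+N^{-1/d}$, Section IV C applies with $\delta=N^{-1/(2d)}$. The size rule with $\log N\ll m\ll\sqrt N$ is then consistent for every $s$.

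Our results are asymptotic in fixed dimension, and their constants are not intended for practical use. They do not cover quantum estimation errors or $k$-means++ seeding without a separation requirement.

## Appendix A: Sharpness of the Rate

We prove the converse in Theorem 2(a). Statements about leaves below hold on the event that (1) and the weight bounds behind (4) hold for all $T$ trees. Its probability can be made arbitrarily close to one by adjusting constants. Put $m_*=r_N^{-2}\log N$, and let $c_2>0$ be a small constant chosen at the end.

**Case $m\ge c_2m_*$.** All leaves are sound and have $\Delta^+\ge cr_N\delta$. Choose an interior point, a class $l$ and a hidden coordinate $j$ at which $\partial_jf_l\ne0$. Take a segment through this point in direction $j$, of Euclidean length $r_N$.

The segment has weighted length $O(r_N\delta)$, so by Corollary 4(ii) it meets boundedly many leaves of each tree. Leaves are convex and $T$ is fixed. Hence $\hat f$ is constant on a subsegment of length $cr_N$, along which $f_l$ changes by at least $cr_N$. This proves the bound.

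**Case $m<c_2m_*$.** Let $h=(m/(N\delta^s))^{1/d}$. Choose at least $cN/m\ge N^{1/4}$ disjoint deterministic boxes $U$, with visible sides $Hh\delta$ and hidden sides $Hh$. For a large constant $H$, equations (3) and (4) ensure that, in every tree, the leaf containing the center of $U$ lies in $U$.

Call $U$ light if $n_0(U)\le Cm$ and $\sum_{X_i\in U}b_i^2\le Cm$ in every tree. By Markov's inequality, a large $C$ makes at least half the boxes light with arbitrarily high probability. Condition on covariates and multiplicities for which this holds.

We use the following standard consequence of symmetrization and chaining [10, Corollary 2.2.8 and Theorem 2.6.4]. For fixed points $x_i$, fixed coefficients $b_i$ and independent centered variables $|\xi_i|\le1$,
$$\mathbb E\sup_{P\in\mathcal P}\Big|\sum_{x_i\in P}b_i\xi_i\Big|\le C\Big(\sum_ib_i^2\Big)^{1/2},$$
where $C$ depends only on the VC dimension of $\mathcal P$.

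Put $\tau=c_1\sqrt{\log N/m}\to0$ and $e_i=\mathbf 1[Y_i=1]-f_1(X_i)$. For a light box $U$, let $E_U$ be the event that
$$\sum_{X_i\in U\cap P}b_i(e_i-\tau)\ge-C'\sqrt m\qquad\text{for every }P\in\mathcal P\text{ and every tree}.$$
Tilt the labels in $U$ by replacing $(f_1,f_2)$ with $(f_1+\tau,f_2-\tau)$. For large $C'$, the maximal inequality gives $E_U$ tilted probability at least $1/2$.

The relative entropy $\mathrm{KL}$ of the tilted law with respect to the true law is at most $Cm\tau^2$. Data processing gives $\mathrm{KL}\ge\frac12\log(1/\Pr(E_U))-\log2$. For small $c_1$, we obtain
$$\Pr(E_U)\ge\tfrac14e^{-2Cm\tau^2}\ge\tfrac14N^{-1/8}.$$

The events $E_U$ are conditionally independent, so at least one occurs with probability tending to one. Each leaf holds at least $cm$ draws. At the center of that box, therefore,
$$\hat f_1-f_1\ge\tau-C/\sqrt m-Ch.$$
Here $1/\sqrt m=o(\tau)$, $\tau\ge c_1c_2^{-1/2}r_N$ and $h\le c_2^{1/d}r_N$. The constants in this case do not depend on $c_2$. A sufficiently small $c_2$ makes the right side at least $cr_N$. ∎

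## Appendix B: Trees of Fixed Depth

We prove Theorem 3. Work on the events behind (1), (2) and (4). By Corollary 4(i), a separated split of a sound node gives each child between $\beta$ and $1-\beta$ of its volume. The constant $\beta>0$ does not depend on the weights. Splits remain separated as long as volumes are much larger than $\omega$.

Suppose first that $s=1$, and put $u=\log N$. Since $N\delta\gg\log N$, Chernoff's inequality also gives, with probability tending to one,
$$n(J\times Z)=(1+o(1))\,N\Pr(X\in J\times Z)$$
uniformly over intervals $J$ of length at least $\delta$.

Consider a sound cell with $u\delta\le\Delta\le1/u$. By the slab estimate preceding (5), the visible position of each cut varies by $O(\delta)$ as $z$ ranges over $Z$. The cell therefore lies between two sets of the form $J\times Z$ whose lengths differ by $O(\delta)=o(\Delta)$.

The density of the visible coordinate is positive and uniformly continuous. After translation and rescaling by $1/\Delta$ in the weighted metric, the empirical law in any sequence of such cells thus converges to the uniform law on a unit segment. That law has a unique optimal set of $k$ centroids, the midpoints of $k$ equal subintervals. By compactness and uniform convergence of the objectives, the empirical optimal centroids converge to these. Hence every child has diameter $(1/k+o(1))\Delta$, uniformly over such cells.

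Each path reaches diameter $1/u$ within $O(\log u)$ levels. It then reaches diameter and volume of order $u\delta$ after $(p/4+o(1))\log_kN$ further levels. For $s=0$ this initial phase is absent.

In both cases, $(\epsilon+o(1))\log_kN$ levels remain. Every leaf consequently satisfies
$$\delta^sN^{-C\epsilon}\le\operatorname{vol}A\le\delta^sN^{-c\epsilon},$$
where $c$ and $C$ depend only on $\beta$ and $k$. Choose $\epsilon$ with $C\epsilon<1-ps/4$. The lower bound is then much larger than $\omega$, so by induction all nodes remain sound, and the second term of (2) tends to zero.

By (4), the upper bound makes the Euclidean diameters tend to zero, so the first term of (2) vanishes as well. Boundedness of the errors and averaging over the trees complete the proof. ∎
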